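# The Price of the Second Side: Tight Exponents for Incentivized Exploration in Matching Markets with Independent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a platform can sample every admissible pair of a matching market in $T$ rounds when only the agents must be persuaded, and likewise when only the arms must be. We ask how long it needs to persuade both. We assume independent priors and an explorability condition that is necessary, and we allow a small loss in the incentive margin. For a fixed market size and margin, and up to logarithmic factors, $T^2$ rounds suffice if participants may stay unmatched. If all must be matched and all pairs are admissible, $T^4$ suffice. In general, $T^{2g}$ suffice if any pair can be accommodated by forming at most $g$ new pairs. Each exponent is optimal. We also construct bounded-degree markets of size $N$, with everyone matched, in which either side alone needs $O(N^3)$ rounds and both together need $2^{\Theta(N)}$.

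## 1 Introduction

A staffing platform wants to learn how a nurse performs at an unfamiliar hospital. The nurse will try the placement if her usual options are likely to be poor, and the hospital will try it if its usual hires are. If all posts must be filled, the displaced nurse and the vacated hospital must agree to a new match as well. One experiment then needs four consents.

Anonymous [2024] introduced incentivized exploration with Bayesian incentive-compatibility (BIC) constraints on both sides of a market. For two types per side, that paper gives a warm-start algorithm under a "fighting chance" assumption, and states a regret bound matching combinatorial semi-bandits. It proves no lower bound on the warm start and leaves more types open. We determine how much the second set of constraints can cost, measured against the best one-sided algorithms for the same market.

**Overview of results.** All priors below are independent across pairs.

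1. *A product law* (Theorem 3.3). Let $T_A,T_B$ be the one-sided exploration times. Under a necessary explorability condition, and with a small loss of margin, two-sided exploration takes $\tilde O((T_AT_B)^g)$ rounds. Here $g=1$ if participants may stay unmatched, and $g=2$ in a complete market where all must be matched.
2. *Optimality* (Theorem 3.4). For every $g\ge1$, the exponent cannot be lowered. For $g=1$ the example has two types per side.
3. *An exponential separation* (Theorem 3.5). If all must be matched and only some pairs are admissible, the second side can turn polynomial exploration time into exponential time. It can also force linear regret against the best matching, whatever the warm start.

Appendix B shows that the explorability condition can fail even when each side alone can be made to explore.

## 2 Preliminary

**Market.** In each round, fresh agents of types $1,\dots,N$ and fresh arms of types $1,\dots,N$ arrive. The admissible pairs, or *atoms*, form a set $E\subseteq[N]^2$ of size $m$. The market is *complete* if $E=[N]^2$. We view agents as rows and arms as columns.

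In the *partial* regime, an action is any matching in $E$, possibly empty. In the *perfect* regime, it is a perfect matching in $E$. Anonymous [2024] describes $N$ matches per round but formally permits fewer, so we treat both.

**Rewards and priors.** The means $\mu_e\in[0,1]$ are independent, with prior means $\mu_e^0$. Matching $e$ gives both participants a common reward, which the platform observes. Given $\mu$, all rewards are independent. Those of $e$ have a known law depending only on $\mu_e$, with mean $\mu_e$ and $\sigma$-subgaussian noise. This is the bilinear model of Anonymous [2024] with standard basis vectors as profiles.

**Incentive-compatibility.** The *$A$-rivals* of $e$ are the other atoms in its row. Its *$B$-rivals* are the other atoms in its column, and its *$AB$-rivals* are both. A *scheme* is a random action $M$, correlated with $\mu$ in any way.

**Definition 2.1.** For $s\in\{A,B,AB\}$ and a margin $\epsilon\ge0$, a scheme is *$(s,\epsilon)$-BIC* if
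$$\mathbb E\big[(\mu_e-\mu_f-\epsilon)\,\mathbf 1\{e\in M\}\big]\ge0\quad\text{for every atom $e$ and $s$-rival $f$ of $e$.}\tag{1}$$
An algorithm is $(s,\epsilon)$-BIC if its action in every round is.

For $s=AB$ this is the two-sided condition of Anonymous [2024]. We call the left side of (1) the *slack*.

**Exploration time.** Let $T_s(\epsilon)$ be the least $T$ such that some $(s,\epsilon)$-BIC algorithm almost surely samples every atom within $T$ rounds. Let $\lambda_s(\epsilon)$ be the supremum of $\min_e\Pr[e\in M]$ over $(s,\epsilon)$-BIC schemes. The action in a uniformly random round is a scheme, so
$$T_s(\epsilon)\ge1/\lambda_s(\epsilon).\tag{2}$$

**Explorability.** The following condition takes the place of the fighting chance assumption.

**Definition 2.2.** An *$(s,\beta,\rho)$-opening*, with $\rho\in(0,1]$, is a sequence of actions $M_0,\dots,M_K$ covering $E$ such that, for every $e\in M_i$ and $s$-rival $f$ of $e$, either

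- $\mu_f^0\le\mu_e^0-\beta$, or
- $f\in M_0\cup\dots\cup M_{i-1}$ and $\Pr[\mu_f\le\mu_e^0-\beta]\ge\rho$.

Deleting later actions that add no atom, we may assume $K\le m$. The constant scheme $M_0$ is $(s,\beta)$-BIC.

**Proposition 2.3.** *Let $\beta>0$. If $T_s(\beta)<\infty$, an $(s,\beta,\rho)$-opening exists for some $\rho$. In the partial regime, finiteness of $T_A(\beta)$ and $T_B(\beta)$ already gives an $(AB,\beta,\rho)$-opening.*

**Reach.** The *reach* of the market, relative to $M_0$, is
$$g=\max_{e\notin M_0}\ \min_{\text{actions }M\ni e}|M\setminus M_0|,$$
with $g=1$ if $E=M_0$. In the partial regime $g=1$. In the perfect regime with $\beta>0$, $M_0$ is the unique matching of prior favorites, and complete markets with $N\ge2$ have $g=2$.

## 3 Incentivized exploration for one side and for both

Throughout, $\gamma\in(0,1/2]$, all margins lie in $[0,1]$, and $C$ denotes an absolute constant. Proofs are in Appendix C.

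### 3.1 A product law

We first turn a scheme, which may use knowledge of $\mu$, into an algorithm. The method is hidden exploration [Mansour et al., 2015] followed by the exponential growth technique of Sellke and Slivkins [2021]. The parameters $n,\kappa$ and the events $G_i$ are set in Appendix C.1. Informally, $G_i$ says that the strong rivals of $M_i$ performed badly.

> **Algorithm 1: From a scheme to a warm start**
>
> **Input:** an opening $M_0,\dots,M_K$, and a scheme that includes each atom with probability at least $\lambda$.
>
> 1. Privately draw $U\sim\mathrm{Unif}[0,1]$. Recommend $M_0$ for $n$ rounds. Set $p=\gamma$.
> 2. For $i=1,\dots,K$, let $p'=\kappa p$. For $n$ rounds, recommend $M_i$ if $U\le p'$, or if $U\le p$ and $G_i$ holds. Otherwise recommend $M_0$. Then set $p=p'$.
> 3. While $p<1$, let $p'=\min\{1,(1+\gamma\lambda/8)p\}$, do the following for $(K+1)n$ rounds, and then set $p=p'$.
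>    - If $U\le p$, apply the scheme to a posterior draw $\tilde\mu$ given the first $n$ samples of each atom.
>    - If $p<U\le p'$, recommend $M_0,\dots,M_K$ for $n$ rounds each.
>    - If $U>p'$, recommend $M_0$.

**Lemma 3.1.** *Suppose there is an $(s,\epsilon+\gamma,\rho)$-opening, and an $(s,\epsilon+\gamma)$-BIC scheme that includes each atom with probability at least $\lambda>0$. Then*
$$T_s(\epsilon)\le\frac{C(1+\sigma^2)m^3}{\gamma^3\lambda}\log^2\frac2{\gamma\rho\lambda}.$$

The next lemma combines the two sides. The one-sided schemes may use unrelated matchings.

**Lemma 3.2.** *If the constant scheme $M_0$ is $(AB,\epsilon+\gamma)$-BIC and the reach is $g$, then some $(AB,\epsilon)$-BIC scheme includes each atom with probability at least*
$$\frac{\gamma^2}{2m}\left(\frac{\gamma^2}4\,\lambda_A(\epsilon+\gamma)\,\lambda_B(\epsilon+\gamma)\right)^g.$$

**Theorem 3.3 (Product law).** *Consider a market with independent priors, an $(AB,\epsilon+2\gamma,\rho)$-opening and reach $g$, in either regime. Let*
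$$Q=\frac{2m}{\gamma^2}\left(\frac{4\,T_A(\epsilon+2\gamma)\,T_B(\epsilon+2\gamma)}{\gamma^2}\right)^g.$$
*Then $T_{AB}(\epsilon)\le C(1+\sigma^2)\,m^3\gamma^{-3}\,Q\log^2(Q/\rho)$.*

### 3.2 Lower bounds

Our lower bounds hold at margin zero, and hence at every margin. They apply even to a platform that knows $\mu$. We treat $\sigma$ as a constant.

**Theorem 3.4 (The exponents are optimal).**

*(a) For all $p,q\in(0,1/8]$ there is a complete $2\times2$ market in the partial regime, with independent priors and an $(AB,1/16,\min\{p,q\})$-opening, such that*
$$T_A(\tfrac1{32})=O\big(\tfrac1p\log^2\tfrac1p\big),\qquad T_B(\tfrac1{32})=O\big(\tfrac1q\log^2\tfrac1q\big),\qquad T_{AB}(0)\ge\frac1{2pq}.$$

*(b) For every $g\ge2$ and $\zeta>0$ there are $N$ and $\epsilon_0>0$ with the following property. For all large $T$, some market of size $N$ in the perfect regime has independent priors, reach $g$, an $(AB,\epsilon_0,1/T)$-opening, and*
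$$T_A(\epsilon_0)\le T,\qquad T_B(\epsilon_0)\le T,\qquad T_{AB}(0)\ge T^{2g-\zeta}.$$
*For $g=2$ the market is complete.*

The difficulty in (b) is that one side alone must also form $g$ new pairs at a time, yet must pay for only one rare event. We arrange this with a cycle along which a single rare windfall compensates several participants in expectation. Each side has such a cycle, and the other side objects to it.

**Theorem 3.5 (Exponential separation).** *There are a constant $\epsilon_0>0$ and a finite family of priors with the following property. For infinitely many $N$, some bounded-degree market of size $N$ in the perfect regime, with independent priors from this family, satisfies*
$$T_A(\epsilon_0),\,T_B(\epsilon_0)=O(N^3),\qquad 2^{\Omega(N)}\le T_{AB}(0)\le T_{AB}(\epsilon_0)\le2^{O(N)}.$$
*In this market, every $(AB,0)$-BIC algorithm has Bayesian regret $\Omega(NT)$ against the best matching at every horizon $T$, whatever private warm-start data it receives.*

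Thus the $\tilde O(\sqrt T)$ regret guarantee stated by Anonymous [2024] cannot extend to all explorable markets in the perfect regime.

## 4 Conclusion and Future Work

For explorable markets with independent priors, the worst-case price of the second side is set by the number of participants whom one experiment moves. Allowing participants to stay unmatched lowers the exponent from $2g$ to $2$. We have not optimized the polynomial factors, and we do not know whether the loss of margin in Theorem 3.3 is needed. Independence cannot simply be dropped (Remark C.1).

## A Related Work

**Incentivized exploration.** The model is due to Kremer et al. [2014] and Mansour et al. [2015]. The closest work in technique is Sellke and Slivkins [2021], who characterize exploration time up to a polynomial for one decision maker with independent, non-degenerate priors. We borrow their exponential growth of the exploration probability, their use of a maximin policy, and their concentration argument for posterior samples. Definition 2.2 adapts their pairwise non-dominance condition, and (2) is the averaging idea behind their lower bound. They and Hu et al. [2022] also use the Harris inequality to analyze incentives.

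Hu et al. [2022] and Sellke [2023] study semi-bandits in which one decision maker receives the total reward of an action. Exponential lower bounds are known for one decision maker [Sellke and Slivkins, 2021; Sellke, 2023]. Theorem 3.5 differs in that both one-sided problems are easy on the same instance. Mansour et al. [2016] allow several players per round and a finite state space, with guarantees involving prior-dependent constants.

**Two-sided matching markets.** Dai et al. [2022] impose incentives on one side, and Dasgupta [2022] studies static information design for allocating objects. Anonymous [2024] argues by example that an algorithm which ignores one side can have linear regret. Our lower bounds concern all algorithms that respect both sides. We know of no earlier quantitative comparison of the optimal one-sided and two-sided exploration times.

## B Counterexample: Each side can explore, but not both

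**Proposition B.1.** *Consider a complete $3\times3$ market in the perfect regime, with any independent priors that have full support on $[0,1]$ and means*
$$\mu^0=\begin{pmatrix}0.7&0.6&0.5\\0.3&0.7&0.4\\0.2&0.1&0.7\end{pmatrix}.$$
*Then $T_A(0.01)$ and $T_B(0.01)$ are finite, but $T_{AB}(0)=\infty$.*

*Proof.* Let $M_0$ be the diagonal and $\beta=0.05$. For some $\rho$, an $A$-opening is $M_0,\{12,23,31\},\{13,21,32\}$, and a $B$-opening is $M_0,\{12,21,33\},\{13,31,22\},\{23,32,11\}$.

For a scheme, draw a perfect matching uniformly. If its atoms exceed $2/3$ and all others are below $1/3$, recommend it with probability $0.01$. In all other cases recommend $M_0$. This scheme is $(AB,0.05)$-BIC and includes each atom with positive probability. Lemma 3.1 gives the one-sided claims.

Now take an $(AB,0)$-BIC algorithm, and consider the first round in which it leaves $M_0$ with positive probability. Its action is independent of the off-diagonal means. So any off-diagonal atom it uses has prior mean at least that of its off-diagonal rivals. Only $12$ qualifies, but every perfect matching other than $M_0$ has at least two off-diagonal atoms. Hence no such round exists. ∎

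## C Proofs

### C.1 Proofs for the product law

We repeatedly use the following fact. It holds because $\mu_e-\mu_f-\epsilon\le1$.

> (∗) If $M_0$ is $(s,\epsilon+\gamma)$-BIC and $\Pr[M\ne M_0]\le\gamma$, then $M$ satisfies (1) for all $e\in M_0$.

**Proof of Proposition 2.3.** Fix an $(s,\beta)$-BIC algorithm that samples every atom. Let $t(e)$ be the first round in which $e$ is recommended with positive probability. The action in that round is independent of $\mu_f$ whenever $t(f)\ge t(e)$, including for $f=e$.

Let $f$ be a rival of $e$. If $t(f)\ge t(e)$, then (1) gives $\mu_f^0\le\mu_e^0-\beta$. If $t(f)<t(e)$, it gives $\mathbb E[\mu_f\mid e\in M]\le\mu_e^0-\beta$, so $\Pr[\mu_f\le\mu_e^0-\beta]>0$. Listing the actions of positive probability round by round therefore gives an opening.

When $t(f)<t(e)$, exchanging the roles of $e$ and $f$ also gives $\mu_f^0\ge\mu_e^0+\beta$. Apply these conclusions to each side separately. They show that, in the partial regime, the singletons in decreasing order of prior mean form an $AB$-opening. ∎

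**Proof of Lemma 3.1.** Draw each atom's sequence of rewards in advance, and let $\hat\mu_e$ be the average of the first $n$. Put
$$\delta=\gamma\rho\lambda/16,\qquad n=1+\lceil128\sigma^2\gamma^{-2}\ln(2/\delta)\rceil,\qquad\kappa=\gamma(\rho/2)^m/4.$$
Then $\Pr[|\hat\mu_e-\mu_e|>\gamma/8\mid\mu]\le\delta$. The schedule of values $p$ is deterministic, and $U$ is independent of the means and rewards.

*Step 2.* For each rival $f$ of an atom of $M_i$, let
$$\theta_f=\min\{\mu_e^0:e\in M_i,\ f\text{ is a rival of }e\}-\epsilon-\gamma.$$
Let $F_i$ be the set of these $f$ with $\mu_f^0>\theta_f$. By Definition 2.2, each $f\in F_i$ lies in an earlier action and satisfies $\Pr[\mu_f\le\theta_f]\ge\rho$. Define
$$G_i=\{\hat\mu_f\le\theta_f+\gamma/8\text{ for all }f\in F_i\}.$$
When $U\le p$, all earlier actions have been played $n$ times, so the algorithm can evaluate $G_i$.

The events defining $G_i$ are independent, and each has probability at least $\rho/2$. For $f\in F_i$, it follows that
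$$\mathbb E[\mu_f\mid G_i]\le\theta_f+\gamma/4+2\delta/\rho\le\theta_f+\gamma/2.$$
Atoms outside $F_i$, which include those of $M_i$, are independent of $G_i$. Hence $\mathbb E[\mu_e-\mu_f-\epsilon\mid G_i]\ge\gamma/2$ for every $e\in M_i$ and rival $f$. For $e\in M_i\setminus M_0$, the slack is therefore at least $p(\rho/2)^m\gamma/2-2\kappa p=0$. Atoms of $M_0$ are covered by (∗).

*Step 3.* By induction, every atom has $n$ samples when $U\le p$. The vectors $\tilde\mu$ and $\mu$ have the same joint law with these samples, so $\Pr[|\tilde\mu_e-\mu_e|>\gamma/4]\le2\delta$. Let $\tilde M$ be the action obtained by applying the scheme to $\tilde\mu$. Since $\tilde\mu$ is distributed according to the prior, the slack of $\tilde M$ is at least
$$\mathbb E\big[(\tilde\mu_e-\tilde\mu_f-\epsilon-\gamma/2)\mathbf 1\{e\in\tilde M\}\big]-4\delta\ \ge\ \gamma\lambda/2-4\delta\ \ge\ \gamma\lambda/4.$$
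The second branch contributes at least $-2(p'-p)$, and the third contributes a nonnegative amount. The total slack is at least $p\gamma\lambda/4-2(p'-p)\ge0$.

Step 3 starts from $p=\gamma\kappa^K$, so it has $O\big(m^2\log(2/(\gamma\rho))/(\gamma\lambda)\big)$ iterations. Each lasts at most $(m+1)n$ rounds. At the end $p=1$, so every atom has been sampled. ∎

**Proof of Lemma 3.2.** Write $\lambda_s=\lambda_s(\epsilon+\gamma)$ and $P=(\gamma^2\lambda_A\lambda_B/4)^g$. Fix $e\notin M_0$ and an action $M^e\ni e$ with $|M^e\setminus M_0|\le g$. For $d\in M^e\setminus M_0$ and an $AB$-rival $f$ of $d$, put $S_{df}=\mu_d-\mu_f-\epsilon$. We claim that some function $\varphi_e(\mu)\in[0,1]$ satisfies
$$\mathbb E[\varphi_eS_{df}]\ge\gamma P/2\quad\text{for all such }(d,f).\tag{3}$$
If there are no such pairs, take $\varphi_e=1$.

Otherwise, let $w$ be any probability vector on the pairs. Group its terms by the atom $d$ and the side $s\in\{A,B\}$ of the rival. This writes $\sum w_{df}S_{df}$ as a convex combination of at most $g$ variables per side, each of the form
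$$Z=\mu_d-\sum_fq_f\mu_f-\epsilon,$$
where $q$ is a distribution on the $s$-rivals of $d$.

Every $(s,\epsilon+\gamma)$-BIC scheme $M$ satisfies $\mathbb E[Z\mathbf 1\{d\in M\}]\ge\gamma\Pr[d\in M]$. Since $Z\le\gamma/2+\mathbf 1\{Z\ge\gamma/2\}$, we obtain
$$\Pr[Z\ge\gamma/2]\ge\gamma\lambda_s/2.$$

As $M^e$ is a matching, each event $\{Z\ge\gamma/2\}$ is nondecreasing in the coordinates in $M^e$ and nonincreasing in all others. The Harris inequality [Harris, 1960] states that nondecreasing events of independent real variables hold simultaneously with probability at least the product of their probabilities. Negating the coordinates outside $M^e$, we find that our events all hold with probability at least $P$. The indicator $\varphi$ of their intersection thus satisfies $\sum w_{df}\mathbb E[\varphi S_{df}]\ge\gamma P/2$.

The vectors $(\mathbb E[\varphi S_{df}])_{d,f}$ with $0\le\varphi\le1$ form a convex set, which is compact by weak-∗ compactness. The minimax theorem now gives (3). Since $S_{df}\le1$, we also have $\mathbb E\varphi_e\ge\gamma P/2$.

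Finally, choose $e\in E\setminus M_0$ uniformly. Recommend $M^e$ with probability $\gamma\varphi_e(\mu)$, and $M_0$ otherwise. (If $E=M_0$, always recommend $M_0$.) Atoms outside $M_0$ satisfy (1) by (3), and each appears with probability at least $\gamma^2P/(2m)$. Atoms of $M_0$ satisfy (1) by (∗), and each appears with probability at least $1/2$. ∎

**Proof of Theorem 3.3.** Apply Lemma 3.2 at margin $\epsilon+\gamma$. By (2), the resulting scheme includes each atom with probability at least $1/Q$. Now apply Lemma 3.1, using $Q\ge2/\gamma$ to simplify the logarithm. ∎

### C.2 Proof of Theorem 3.4(a)

Use the following independent priors:

- $\mu_{11}=1$ with probability $3/4$, and $0$ otherwise;
- $\mu_{21}=0$ with probability $p$, and $1/2$ otherwise;
- $\mu_{12}=0$ with probability $q$, and $1/2$ otherwise;
- $\mu_{22}$ is uniform on $[0,1/8]$.

The singletons $11,12,21,22$ form the required opening. They also form an $A$-opening with $\rho=p$ and a $B$-opening with $\rho=q$.

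For the agents, choose an atom uniformly. Recommend it alone if it is in column 1 or if its $A$-rival has value $0$. Otherwise recommend nothing. This scheme is $(A,1/16)$-BIC and includes each atom with probability at least $p/4$. Lemma 3.1 bounds $T_A$, and $T_B$ is symmetric.

Now let $M$ be $(AB,0)$-BIC with $\Pr[22\in M]>0$. Given $22\in M$, each of $\mu_{12},\mu_{21}$ has mean at most $1/8$, so each is nonzero with probability at most $1/4$. Both vanish with conditional probability at least $1/2$. Hence $\Pr[22\in M]\le2pq$, and (2) applies. ∎

**Remark C.1.** Take $p=q=1/8$, but couple $\mu_{12}$ and $\mu_{21}$ so that they never vanish together. The last argument then gives $T_{AB}(0)=\infty$. The one-sided times remain $O(1)$, because each row or column has independent entries and can be explored separately.

### C.3 Proof of Theorem 3.4(b)

**The market.** Fix an integer $k>g^2/\zeta$. Put $b=2g-2$ and $L=1+b+\dots+b^{g-1}$. Both agents and arms are indexed by vertices $(c,x)\in\mathbb Z_L\times\mathbb Z_{k+3}$, so $N=L(k+3)$. We call $c$ the *cluster* and $(c,0)$ its *port*.

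View atoms as arcs between vertices. A set of vertex-disjoint directed cycles, completed by loops, is then a perfect matching. The atoms are:

- all *loops*, which form $M_0$;
- the *links* $(c,x)\to(c,x\pm1)$;
- all other arcs inside a cluster, called *guards*, which are *light* if one endpoint is a port and *heavy* otherwise;
- all *crossing* arcs from cluster $c$ to cluster $c+b^j$, for each *step* $b^j$ with $0\le j<g$.

A *line* is a row or a column. Each line contains exactly $k$ guards. For $g=2$ we have $L=3$ and steps $1,2$, so the market is complete.

Each atom $e$ has a height $h_e$, and $\mu_e\in\{0,h_e\}$ as follows.

| Atom | Height | $\Pr[\mu_e=0]$ |
|---|---|---|
| loop | $1$ | $1/2$ |
| link | in $[1/4,1/2]$ | $1/2$ |
| heavy guard | in $[1/32,1/16]$ | $\delta$ |
| light guard | in $[\eta,2\eta]$ | $\delta$ |
| crossing | in $[\eta^2,2\eta^2]$ | $1/2$ |

The exceptions are the $2L$ *special* crossing arcs
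$$a_c:(c,0)\to(c+1,1),\qquad a_c':(c,1)\to(c+1,0).$$
Each takes the value $H=4L\eta$ with probability $\delta^k$, and otherwise follows the table.

The constant $\eta=\eta(g,k)>0$ satisfies $H\le1/64$ and one further smallness condition, given after (6). We let $\delta\to0$, with implicit constants independent of $\delta$.

To fix the heights, partition the non-loop atoms into *blocks*. Inside clusters, the blocks are the 2-cycles. The crossing blocks are the permutations $(c,x)\mapsto(c+b^j,x+y)$, one for each $(j,y)$. Choose heights that are equal within each block and distinct between blocks.

**An opening.** As $\delta\to0$, the prior means converge to positive limits. These are equal within blocks, distinct between blocks, and largest on the loops. Every atom vanishes with probability at least $\delta$. So $M_0$, followed by the blocks in decreasing order of limiting mean, is an $(AB,\beta,\delta)$-opening for a constant $\beta>0$.

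**Claim.** *A perfect matching that contains a crossing arc contains either at least $2g-1$ of them, or exactly one of each step.*

*Proof.* Let $n_j$ count its arcs of step $b^j$. Summing cluster labels over agents and over arms gives $\sum n_jb^j=tL$ for an integer $t\ge1$. Suppose $\sum n_j\le2g-2=b$. If some $n_j=b$, then $tL=b^{j+1}$, which is impossible since $L>1$ is coprime to $b$. So the $n_j$ are the base-$b$ digits of $tL$, and $tL\le b^g-1=(b-1)L$. Thus $t<b$, and every digit equals $t$. Finally, $tg\le2g-2$ forces $t=1$. ∎

Every crossing arc lies on a cycle that uses each step once, and every other non-loop atom lies on a 2-cycle. With the claim, this shows that the reach is exactly $g$.

**One side is fast.** Consider the agents. A *move* consists of a directed cycle and an event $G$ of probability $\Theta(\delta^k)$, which may involve independent coins. The move *pays* an arc $e$ of its cycle if $\mathbb E[(\mu_e-\mu_f)\mathbf 1_G]=\Omega(\delta^k)$ for every $A$-rival $f$ of $e$. We use three kinds of move.

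1. Take a 2-cycle of links. Let $G$ require that both links are nonzero, that the loops and other links in their rows vanish, and that a coin of bias $\delta^k$ succeeds. All remaining rivals are at most $1/16$, so both links are paid.

2. Take the cycle formed by all arcs $a_c$ and all links $(c,1)\to(c,0)$. Draw $J\in\mathbb Z_L$ uniformly. Let $G$ require that $\mu_{a_J}=H$, and that in every port row all atoms other than $a_c$ and the guards vanish. Given $G$, each $a_c$ has mean at least $H/L=4\eta$, while its $A$-rivals are at most $2\eta$. So every $a_c$ is paid.

3. Take a non-loop atom $e$ that is neither a link nor an arc $a_c$. The links and the arcs $a_c$ form a strongly connected spanning digraph, so they complete $e$ to a cycle. Let $G$ require that $e$ is the only nonzero atom in its row. If $e$ is a guard, also require that a coin of bias $\delta$ succeeds. This pays $e$.

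Choose a move at random, giving relative weights $1,\xi,\xi^2$ to moves of the three kinds. Recommend its cycle if its event holds, and $M_0$ otherwise.

Each non-loop atom is paid by one move. Its other appearances are in moves of later kinds, each costing it $O(\delta^k)$ before weighting. So for a small constant $\xi>0$, every non-loop atom $e$ and $A$-rival $f$ satisfy
$$\mathbb E[(\mu_e-\mu_f)\mathbf 1\{e\in M\}]=\Omega(\delta^k),\qquad\Pr[e\in M]=\Theta(\delta^k).$$
Loops are covered by (∗). The scheme is therefore BIC for the agents with a constant positive margin.

For the arms, use columns in place of rows, and use the arcs $a_c'$ with the links $(c,0)\to(c,1)$. Lemma 3.1 now gives, for a constant $\epsilon_0\in(0,\beta)$,
$$T_A(\epsilon_0),\,T_B(\epsilon_0)=O\big(\delta^{-k}\log^2(1/\delta)\big).\tag{4}$$

**Both sides are slow.** Let $M$ be $(AB,0)$-BIC, and let $\pi$ be the probability that it contains a crossing arc. Every crossing arc has two lines. Call the row of $a_c$ *soft* for $a_c$, and the column of $a_c'$ *soft* for $a_c'$. In all other cases, a line of a crossing arc is *hard* for that arc.

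By the claim, if $M$ contains crossing arcs, they have at least $2g$ distinct lines, of which at least $2g-1$ are hard. Here we use that all special arcs have step $1$.

Call a line *clear* if all its guards vanish. Let $W$ be the event that either some $2g$ lines are clear, or some $2g-1$ lines are clear and some special arc equals $H$. Among at most $2g$ lines there are at most $g^2$ row–column intersections. A union bound gives
$$\Pr[W]=O(\delta^{2gk-g^2}).\tag{5}$$

Let $D$ be the event that some crossing arc of $M$ has a hard line that is not clear. If $f$ is a guard in a hard line of $e$, then $\mu_e\le128L\eta\,h_f$ always. For non-special $e$ this follows from $\mu_e\le2\eta^2$ and $h_f\ge\eta$. For special $e$ it holds because every guard in its hard line is heavy. So (1) gives
$$\Pr[e\in M,\ \mu_f\ne0]\le128L\eta\Pr[e\in M].$$
Sum over the at most $2k$ guards of each crossing arc, and over the crossing arcs. Since $|M|=N$, this gives $\Pr[D]\le256kLN\eta\,\pi$.

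Let $D'$ be the corresponding event for soft lines. For a special arc $e$ and a guard $f$ in its soft line, (1) gives
$$\eta\Pr[e\in M,\ \mu_f\ne0]\le2\eta^2\pi+4L\eta\Pr[e\in M,\ \mu_e=H].$$
The last event is contained in $D\cup W$, since outside $D$ it comes with $2g-1$ clear lines. Summing over the $2L$ special arcs and their $k$ guards,
$$\Pr[D']\le4kL\eta\,\pi+8kL^2\big(\Pr[D]+\Pr[W]\big).$$

Outside $D\cup D'$, a crossing arc in $M$ implies $2g$ clear lines, and hence $W$. Therefore
$$\pi\le(1+8kL^2)\big(\Pr[W]+256kLN\eta\,\pi\big)+4kL\eta\,\pi.\tag{6}$$
Choose $\eta$ so that the coefficient of $\pi$ on the right is at most $1/2$. Then $\pi=O(\Pr[W])$, so (2) and (5) give $T_{AB}(0)=\Omega(\delta^{-(2gk-g^2)})$.

Given a large $T$, choose $\delta$ so that the bound in (4) equals $T$. Then $\delta\ge1/T$. Since $g^2/k<\zeta$, we also have $T_{AB}(0)\ge T^{2g-\zeta}$. ∎

### C.4 Proof of Theorem 3.5

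**The market.** Again view atoms as arcs, and let $M_0$ consist of all loops. Put $r=1200$, and fix distinct numbers $y_1,\dots,y_{2r}\in[1/32,1/16]$.

Place $L$ *hubs* on a directed ring, with $L$ large. Join each hub to the next by a *segment* of $2r$ *routes*. A route consists of two arcs through its own *middle* vertex. Thus $N=(2r+1)L$, degrees are bounded, and $m=O(N)$.

Route $\ell$ has a *prize* arc and a *plain* arc. The prize arc comes first if $\ell\le r$, and second otherwise. Each atom takes the value listed below with the listed probability, and is $0$ otherwise.

| Atom | Value | Probability |
|---|---|---|
| hub loop | $3/4$ | $63/64$ |
| middle loop | $1$ | $1/2$ |
| prize arc of route $\ell$ | $1$ | $y_\ell$ |
| plain arc of route $\ell$ | $2y_\ell$ | $1/2$ |

Every perfect matching other than $M_0$ uses exactly one route in each segment, so the reach is $2L$.

Both arcs of route $\ell$ have prior mean $y_\ell$. List $M_0$, and then, in decreasing order of $y_\ell$, the matchings that use route $\ell$ in every segment. This is an $(AB,\beta,1/64)$-opening for an absolute constant $\beta>0$.

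**Upper bounds.** Consider the agents. Call a route *good* if both its arcs are nonzero and its middle loop is zero. These events are independent, with probabilities in $[1/128,1/64]$.

*Scheme I* uses, in each segment, the first good route among $1,\dots,r$. If there is none, which has probability at most $(127/128)^r<2^{-12}$, it uses route 1.

Condition on route $\ell$ being the first good one. The hub agent receives $1$, and each of her alternatives has conditional mean at most $3/4$. (Conditioning on a route not being good only lowers the mean of its prize arc.) The middle agent receives at least $1/16$, and her only alternative is $0$. For route 1, this gain outweighs the loss when no route is good, since $\frac1{128}\cdot\frac1{16}>2^{-12}$. Hence
$$\mathbb E[(\mu_e-\mu_f)\mathbf 1\{e\in M\}]=\Omega(1)\quad\text{for all $A$-rivals $f$ of $e$,}\tag{7}$$
whenever $e$ lies on a route $\ell\le r$. The constant does not depend on $L$.

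*Scheme II* chooses $\ell>r$ uniformly. In each segment, it uses route $\ell$ if that route is good and all other atoms in the row of its starting hub vanish. This has probability $\Omega(1)$. Otherwise it uses route 1. Thus (7) holds on the routes $\ell>r$.

Use Scheme I with probability $1/8$, Scheme II with a small constant probability $\xi\le1/8$, and $M_0$ otherwise. For small enough $\xi$, (7) holds on all routes. It also holds for loops, whose prior lead of at least $7/16$ exceeds the probability of leaving $M_0$.

So the mixture has a constant margin and includes each atom with constant probability. Reversing all arcs gives the same for the arms. For a small constant $\epsilon_0$, Lemma 3.1 yields $T_A(\epsilon_0),T_B(\epsilon_0)=O(N^3)$. Lemmas 3.2 and 3.1 yield $T_{AB}(\epsilon_0)\le2^{O(N)}$.

**Lower bound.** Let $M$ be $(AB,0)$-BIC, and let $X=\{M\ne M_0\}$. We bound $\Pr[X]$, and may assume it is positive. Let $z$ be the fraction of hub loops that vanish.

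On $X$, the $L$ hub agents and $L$ hub arms are matched along the $2L$ arcs of the chosen routes. Together they receive at most $9L/8$. Their loops would give them a total of $\frac32L(1-z)$. Summing their constraints (1) against these loops gives
$$\mathbb E\big[\tfrac98-\tfrac32(1-z)\,\big|\,X\big]\ge0,$$
that is, $\mathbb E[z\mid X]\ge1/4$. Hence $\Pr[z\ge1/8\mid X]\ge1/8$. Since $Lz\sim\mathrm{Bin}(L,1/64)$, the Chernoff bound gives
$$\Pr[X]\le8\Pr[z\ge1/8]\le8(\mathrm e/8)^{L/8}\le8\cdot2^{-L/8}.$$
By (2), $T_{AB}(0)\ge2^{\Omega(N)}$.

**Regret.** Relative to $M_0$, Scheme I gains at least $1/4$ in each segment where it finds a good route, and loses at most $2$ in each other segment. So the best matching beats $M_0$ by at least $L/5$ in expectation. An $(AB,0)$-BIC scheme beats $M_0$ by at most $N\Pr[X]=o(1)$. Each round of an algorithm, with any private data, is a scheme. Every round therefore has regret $\Omega(N)$. ∎
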